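# A Particle Threshold for Filtering Nearly Deterministic Chaos, and a Smoothed Objective That Avoids It on Hyperbolic Torus Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed variational objectives have been reported to beat filtered ones on chaotic data while using far fewer particles. We ask how many particles are needed when chaotic dynamics are modeled with small state noise $\varepsilon$. Take an observable, ergodic $C^1$ system with top Lyapunov exponent $\lambda>0$, whose Gaussian observations carry $I$ nats per step about the state. We prove that every filtering objective with at most $\varepsilon^{-\alpha}$ particles, $\alpha<I/\lambda$, loses a fixed number of nats per step as $\varepsilon\to0$. This covers all proposals and resampling rules that look $o(\log(1/\varepsilon))$ observations ahead. The exponent $I/\lambda$ is exact for torus maps that satisfy a uniform hyperbolicity condition with one unstable direction. Under the same condition, with any number of unstable directions, we construct a smoothed objective whose particles recompute their past by shadowing. Its likelihood estimate is unbiased. Its expected gap is $O(T/K)$ for $T$ observations and $K$ particles, uniformly in the state noise, including zero noise.

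## Introduction

Sequential Monte Carlo (SMC) gives lower bounds on the log-likelihood of a state space model, and these bounds are used to learn latent dynamics (Maddison et al. 2017; Le et al. 2018; Naesseth et al. 2018). A filtered bound fixes each state when its observation arrives. Moretti et al. (2019) introduced a smoothed bound, SVO, which draws the states again in a backward pass. On noisy observations of the deterministic Lorenz system, SVO with two particles predicted better than filtering with 256. Their experiment leaves open whether filtering lacked a good proposal or faces a real obstruction.

We show that chaos creates a real obstruction. A perturbation of size $\varepsilon$ takes about $\tau=\log(1/\varepsilon)/\lambda$ steps to become visible. A cloud of $K$ particles is therefore a list of $K$ forecasts for the next $\tau$ steps. The observations in those steps carry $I\tau$ nats, so the list needs about $e^{I\tau}=\varepsilon^{-I/\lambda}$ entries. We make three contributions:

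- **Shadowing Variational Objective.** For torus maps satisfying condition (H) below, we give an unbiased likelihood estimate with expected variational gap at most $CT/K$. The constant does not depend on the state noise, and deterministic dynamics are included (Theorem 1).

- **A Barrier for Filtering.** For observable $C^1$ systems with an ergodic zero-noise law, filtering objectives with short lookahead need $\varepsilon^{-I/\lambda+o(1)}$ particles to make their loss per step vanish. Hyperbolicity is not assumed (Theorem 2).

- **Sharpness.** Under (H) with one unstable direction, any larger exponent suffices, using a bootstrap filter that occasionally suspends resampling (Theorem 3).

## Preliminaries

**State Space Models.** We consider

$$
z_t=\psi(z_{t-1})+\varepsilon\eta_t,\qquad x_t=\upsilon(z_t)+\xi_t, \tag{1}
$$

with independent $\eta_t\sim\mathcal N(0,\mathrm{Id})$ and $\xi_t\sim\mathcal N(0,\Gamma)$, where $\Gamma\succ0$. The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, or $\mathbb R^d$ with $\psi$ bounded. The map $\psi$ is $C^1$, and $\upsilon$ is bounded and Lipschitz. We write $f$ and $g$ for the transition and emission densities. On the torus the model starts from the uniform law, and $p(x_{a:b})$ is the likelihood of a segment under a uniform start at time $a$.

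The system is *observable* if the functions $\upsilon\circ\psi^j$, $j\ge0$, separate points.

**Information Rate.** For $\varepsilon>0$ the state chain has a unique stationary law $\mu_\varepsilon$. For $\varepsilon=0$ we use a $\psi$-invariant law $\mu$. Let $h_\varepsilon$ be the differential entropy rate of the stationary observations, and let $h_\Gamma$ be the entropy of $\mathcal N(0,\Gamma)$. Then $h_\varepsilon-h_\Gamma$ is the mutual information per step between states and observations.

On these data, no lower bound on a log-likelihood has mean above $-Th_\varepsilon$. On the torus with $\varepsilon>0$, the density of $\mu_\varepsilon$ is bounded above and below, so $T^{-1}\mathbb E\log p(x_{1:T})\to-h_\varepsilon$. There, the shortfall from $-h_\varepsilon$ is the variational gap per step.

**Filtering Objectives.** A *filter* with $K$ particles and lookahead $L$ produces measures $\hat\gamma_t=\sum_{k=1}^K w_t^k\delta_{z_t^k}$ with $w_t^k\ge0$. Each $\hat\gamma_t$ is computed from $x_{1:t+L}$ and from seeds $U_{1:t}$ that are independent of the data. We require

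$$
\mathbb E[\hat\gamma_t(\varphi)\mid x,U_{1:t-1}]=\hat\gamma_{t-1}(Q_t\varphi),\qquad
Q_t\varphi(z)=\int f(z'|z)\,g(x_t|z')\,\varphi(z')\,dz', \tag{2}
$$

with the initial law in place of the transition at $t=1$. The *filtering objective* is $\mathcal L_T=\mathbb E\log\hat\gamma_T(1)$, averaged over seeds and data.

Condition (2) allows arbitrary proposals, adaptive or correlated resampling, no resampling, auxiliary weights, and marginal particle filters (Lai, Domke and Sheldon 2022). It does not cover methods that move earlier states, such as SVO.

**Hyperbolicity.** Theorems 1 and 3 use the following condition.

> **(H)** $\psi$ is a $C^2$ local diffeomorphism of $\mathbb T^d$ with lift $\Psi$. There is a splitting $\mathbb R^d=E^s\oplus E^u$, normed by $|z|=\max(|z^s|,|z^u|)$, such that $u\mapsto\Psi^u(s,u)$ is a diffeomorphism of $E^u$ for every $s$. The map $G:(s,u')\mapsto(s',u)$ defined by $(s',u')=\Psi(s,u)$ is $\beta$-Lipschitz for some $\beta<1$.

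Thus stable coordinates contract forward in time and unstable coordinates contract backward. Every $C^2$ map with $\sup\|D\psi^{-1}\|<1$ satisfies (H) with $E^s=0$. So does every $C^2$ map that is $C^1$-close to a hyperbolic toral automorphism, using the splitting of the automorphism.

## Shadowing Variational Objectives

**Overview.** A particle stores instructions from which a trajectory can be rebuilt. After resampling (*step 1*), it appends a draw of the state noise and a uniformly random *anchor* (*step 2*). It then finds the trajectory that has the stored noises and shadows the anchors (*step 3*). A new anchor moves the recent states by an amount of order one, however small the noise is. A Jacobian in the weight makes this change of variables exact (*step 4*).

Let $[\,\cdot\,]$ denote reduction modulo $\mathbb Z^d$ to $[-\frac12,\frac12)^d$. For any points $z_{a:b}$, let $J(z_{a:b})$ be the absolute determinant of the $E^u\to E^u$ block of $D\Psi(z_{b-1})\cdots D\Psi(z_a)$.

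> **Algorithm 1.** For $t=1,\dots,T$ and each of $K$ particles:
>
> 1. If $t>1$, independently draw an ancestor with probability proportional to $w_{t-1}$. Copy its anchors, noises and value $H_{t-1}$.
> 2. Draw $y_t$ uniformly from $\mathbb T^d$. If $t>1$, draw $e_t=[\varepsilon\eta_t]$ and set $r_t=[y_t-\psi(y_{t-1})]$.
> 3. Find the solution with $v_1\in E^u$ and $v_t\in E^s$ of
> $$v_j=\Psi(y_{j-1}+v_{j-1})-\Psi(y_{j-1})+e_j-r_j,\qquad 1<j\le t.$$
> Set $z_j=y_j+v_j$ for all $j\le t$.
> 4. Set $w_t=\exp(H_t-H_{t-1})$, where $H_0=0$ and
> $$H_t=\sum_{j\le t}\log g(x_j|z_j)+\log J(y_{1:t})-\log J(z_{1:t}).$$
>
> Return $\hat Z=\prod_{t=1}^T\frac1K\sum_k w_t^k$.

For an expanding map, step 3 is a single backward sweep. In general it is a fixed-point problem with contraction factor $\beta$. The update at time $t$ moves $z_j$ by $O(\beta^{t-j})$, so only the recent past changes appreciably. The theorem assumes that step 3 is solved exactly.

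**Objective Function.** The objective is $\mathbb E\log\hat Z$.

**Theorem 1.** *Assume (H). Let the state noises be independent with any common law, which may be the point mass at zero. For all $T$, $K$ and $x_{1:T}$, we have $\mathbb E\hat Z=p(x_{1:T})$ and*

$$
\log p(x_{1:T})-\mathbb E\log\hat Z\le\frac1K\sum_{t=1}^TR_t^2,
\qquad
\frac{\mathbb E\hat Z^2}{p(x_{1:T})^2}\le\prod_{t=1}^T\Big(1+\frac{R_t}K\Big).
$$

*Here $R_t=\exp\big(C\sum_j\theta^{|j-t|}(1+|x_j|)\big)$, and $C<\infty$ and $\theta<1$ depend only on $\psi,\upsilon,\Gamma$. For data from (1) at any noise level, the expected gap is at most $C'T/K$, with $C'$ depending only on $\psi,\upsilon,\Gamma$.*

*Proof sketch.* Step 3 rewrites the likelihood as an integral over independent variables. Their interactions decay exponentially in time, at a rate that does not involve the noise. Any two particles therefore have comparable expected future weight, and each step costs $O(1/K)$. The full proof is in Appendices A and B.

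## Particle Threshold in Filtering SMC

We treat data generated without state noise, as in the Lorenz experiment, and data generated by the model itself. In both cases the filter is given the true $\psi$, $\upsilon$ and $\Gamma$.

**Theorem 2.** *Let the system be observable. Let $\mu$ be an ergodic $\psi$-invariant law with top Lyapunov exponent $\lambda>0$. Suppose the data are stationary and one of the following holds:*

*(a) they are generated from $\mu$ without state noise, and we put $h=h_0$;*

*(b) they are generated at noise level $\varepsilon$, $\mu_\varepsilon\to\mu$ weakly, and we put $h=h_\varepsilon$.*

*Let $I=\liminf_{\varepsilon\to0}(h-h_\Gamma)$, $\alpha<I/\lambda$ and $L=o(\log(1/\varepsilon))$. There is $c>0$ such that, for all small $\varepsilon$, every filter for noise level $\varepsilon$ with $K\le\varepsilon^{-\alpha}$ particles and lookahead $L$ satisfies*

$$
\limsup_{T\to\infty}\frac{\mathcal L_T}{T}\le-h-c .
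$$

*In case (a), $I>0$ whenever $\mu$ has positive Kolmogorov–Sinai entropy.*

*Proof.* See Appendix C.

Case (a) applies, for example, to any ergodic law of positive entropy for the sampled Lorenz flow, cut off far from its attractor and observed through an injective $\upsilon$.

**Theorem 3.** *Assume (H) with $\dim E^u=1$, and let the data be stationary at noise level $\varepsilon$. Then $\mu_\varepsilon$ converges to a mixing invariant law $\mu$ with top exponent $\lambda>0$, and $h_\varepsilon\to h_0$. Put $I=h_0-h_\Gamma$. For every $\alpha>I/\lambda$ there are filters with $K=\lceil\varepsilon^{-\alpha}\rceil$, no lookahead and proposal $f$ such that*

$$
\liminf_{T\to\infty}\frac{\mathcal L_T}T\ge-h_\varepsilon-o(1)\qquad(\varepsilon\to0).
$$

*Proof.* See Appendix D.

For observable systems in this class, $I/\lambda$ is therefore the exact exponent for the best filtering objective. The class contains the expanding circle maps and perturbed cat maps described under (H). For these, $\mu$ is the Sinai–Ruelle–Bowen measure and has positive entropy, so $I>0$. A small fixed gap per step then costs filtering a power of $1/\varepsilon$ in particles, while Algorithm 1 needs a bounded number.

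## Related Work

Maddison et al. (2017) showed that a filtered bound is generally not tight, and Lawson et al. (2022) restored tightness by learning twists that read the future. Moretti et al. (2019) and Brady, Nüsken and Li (2026) construct other smoothed bounds. Wood (2010) and Fasiolo, Pya and Wood (2016) documented the difficulty of likelihood methods for nearly deterministic chaos. We know of no earlier work that identifies the particle exponent, or that gives an unbiased estimate for such systems with an $O(T/K)$ gap uniform in the noise.

The $T/K$ rate is classical for strongly mixing transitions (Cérou, Del Moral and Guyader 2011), with constants that diverge as $\varepsilon\to0$. Bröcker and Del Magno (2017) prove stability of the exact filter for expanding dynamics. Chatterjee and Diaconis (2018) relate the sample size of importance sampling to a divergence, and Golowich et al. (2026) analyze SMC through divergences between its targets. The counting argument in Appendix C is in the spirit of the converse for channel resolvability (Han and Verdú 1993).

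Revising past states is the idea behind block sampling (Doucet, Briers and Sénécal 2006) and SVO. Condition (H) uses the cross form of Shilnikov (1967), and Hammel (1990) used shadowing to remove noise from orbits. The view of hyperbolic dynamics as a one-dimensional Gibbs system is due to Sinai (1972) and Bowen (1975). Appendix D uses the coupling of Bressaud, Fernández and Galves (1999) and an expansion found in Andrieu, Lee and Vihola (2018).

**Conclusion.** For the observable hyperbolic torus maps of Theorem 3, filtering needs $\varepsilon^{-I/\lambda+o(1)}$ particles, and letting particles revise their past removes the dependence on $\varepsilon$. The lower bound holds much more widely than the construction. Theorem 1 does not cover the Lorenz flow, and its constant may be large in high dimension or with precise observations. We make no claim about the gap of SVO itself or about gradient estimators.

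# Supplementary Material

Constants $c,C>0$ may change from line to line. They never depend on $\varepsilon$, $K$ or $T$.

## Appendix A. Shadowing Estimates

Assume (H).

**The two-point problem.** The recursion $z_j=\Psi(z_{j-1})+e_j$ in $\mathbb R^d$, for $a<j\le b$, is equivalent to

$$
(z_j^s-e_j^s,\ z_{j-1}^u)=G(z_{j-1}^s,\ z_j^u-e_j^u).
$$

Given the boundary values $z_a^s$ and $z_b^u$, this is a fixed-point equation for a $\beta$-contraction in the supremum norm. It has a unique solution, which is $C^1$ in the boundary values. Hence $(z_a^s,z_a^u)\mapsto(z_a^s,z_b^u)$ is a diffeomorphism with Jacobian $J(z_{a:b})$.

By contraction, two solutions with the same boundary values satisfy

$$
\max_j|z_j-\bar z_j|\le\tfrac2{1-\beta}\max_j|e_j-\bar e_j|. \tag{A1}
$$

Two solutions with the same forcing satisfy

$$
|z_j-\bar z_j|\le\max\big(\beta^{j-a}|z_a^s-\bar z_a^s|,\ \beta^{b-j}|z_b^u-\bar z_b^u|\big). \tag{A2}
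$$

Indeed, each non-boundary component of $z-\bar z$ is at most $\beta$ times some component at the same or an adjacent time. Starting from a nonzero component and repeating this step gives strictly increasing values. The process must end at a boundary component, after at least $j-a$ or $b-j$ steps.

**Jacobians.** Since $\|DG\|\le\beta$, the matrix $D\Psi(z)$ maps the graph of any linear $\Theta:E^u\to E^s$ with $\|\Theta\|\le1$ to another such graph. It expands the $u$-coordinate by at least $1/\beta$. Let $\ell(z,\Theta)$ be the log absolute determinant of this action on $u$-coordinates. The function $\ell$ is bounded and Lipschitz.

Along any sequence of points, an initial slope $\Theta_a$ determines slopes $\Theta_j$ and values $\ell_j=\ell(z_j,\Theta_j)$. When $\Theta_a=0$, we have $\log J(z_{a:b})=\sum_{j=a}^{b-1}\ell_j$. For two sequences,

$$
|\ell_j-\bar\ell_j|\le C\beta^{j-a}\big(\|\Theta_a\|+\|\bar\Theta_a\|\big)+C\sum_{i=a}^j\beta^{j-i}\operatorname{dist}(z_i,\bar z_i). \tag{A3}
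$$

To prove this, take the tangent trajectories in the two families of graphs that have the same unit $u$-coordinate at time $j$. Both have norm at most one on $[a,j]$. Their difference solves the linear recursion along $z$, with forcing $O(\operatorname{dist}(z_i,\bar z_i))$. Its boundary value is at most $\|\Theta_a\|+\|\bar\Theta_a\|$ at time $a$ and zero at time $j$. Estimates (A1) and (A2) hold for this linear recursion by the same proof. Superposing the responses to the forcing terms and the boundary value bounds $\|\Theta_j-\bar\Theta_j\|$, which gives (A3).

**Change of variables.** Let $\omega_j=(y_j,e_j)$ be independent as in step 2. Apply steps 3 and 4 to $\omega_{a:b}$, and call the results $z_{a:b}$ and $H_{a,b}$.

Lift the anchors to a solution $\tilde y$ with forcing $r$. Then $\tilde y+v$ is the solution with forcing $e$ and the same boundary values. So $v$ exists, is unique, and is uniformly bounded by (A1).

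The anchor $y_a$ is uniform and independent of $(r,e)$. For fixed $(r,e)$, the map $\tilde y_a\mapsto\tilde y_a+v_a$ is a diffeomorphism of $\mathbb R^d$ that commutes with integer translations. It descends to a diffeomorphism of the torus with Jacobian $J(y_{a:b})/J(z_{a:b})$. Therefore

$$
\mathbb E\big[e^{H_{a,b}}\varphi(z_{a:b})\big]=\mathbb E_{\rm prior}\Big[\varphi(z_{a:b})\prod_{j=a}^bg(x_j|z_j)\Big], \tag{A4}
$$

where the prior chain starts uniformly at time $a$. In particular, $\mathbb Ee^{H_{a,b}}=p(x_{a:b})$.

**Locality.** Write $H=\sum_j\phi_j$, with $\phi_j=\log g(x_j|z_j)+\ell_j(y)-\ell_j(z)$. The $\ell$ terms are omitted at the last time. Fix $\theta\in(\beta,1)$.

Suppose two configurations $\omega,\bar\omega$, possibly defined on different intervals, agree on $[a,b]$. Then for $j\in[a,b]$,

$$
\operatorname{dist}(z_j,\bar z_j)+\frac{|\phi_j-\bar\phi_j|}{1+|x_j|}\le C\big(\theta^{j-a}+\theta^{b-j}\big). \tag{A5}
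$$

The first term on the right can be dropped if both configurations start at $a$, and the second if both end at $b$.

To see this, use the same lift of the anchors on $[a,b]$. Both trajectories stay within a constant of that lift and have the same forcing. Now apply (A2) and (A3), and note that $\log g(x|\cdot)$ is $C(1+|x|)$-Lipschitz.

Put $B_t=C\sum_j\theta^{|j-t|}(1+|x_j|)$, summed over the observed times. Summing (A5) on each side of a cut gives

$$
|H_{a,b}-H_{a,t}-H_{t+1,b}|\le B_t. \tag{A6}
$$

Since $H_{a,t}$ and $H_{t+1,b}$ are independent, (A4) yields

$$
|\log p(x_{a:b})-\log p(x_{a:t})-\log p(x_{t+1:b})|\le B_t. \tag{A7}
$$

None of these constants depends on the law of the $e_j$.

## Appendix B. Proof of Theorem 1

Let $F_t=\mathbb E[e^{H_T-H_t}\mid\omega_{1:t}]$, so that $F_T=1$ and $F_0=p(x_{1:T})$. Then $w_tF_t=\mathbb E[e^{H_T-H_{t-1}}\mid\omega_{1:t}]$. Applying (A6) twice gives

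$$
\big|H_T-H_{t-1}-\log g(x_t|y_t)-H_{t+1,T}\big|\le B_{t-1}+B_t.
$$

The term $H_{t+1,T}$ is independent of $\omega_{1:t}$, and $\log g(x_t|\cdot)$ has oscillation at most $C(1+|x_t|)$. So any two values of $w_tF_t$ have ratio at most $R_t$, for a suitable constant in $R_t$.

Let $\bar w$ denote normalized weights, and define

$$
V_t=\frac{K^{-1}\sum_kw_t^kF_t^k}{\sum_i\bar w_{t-1}^iF_{t-1}^i},
$$

with denominator $F_0$ at $t=1$. The product $\prod_tV_t$ telescopes to $\hat Z/p(x_{1:T})$.

Given the past, $V_t$ is an average of $K$ independent variables with mean one and values in $[R_t^{-1},R_t]$. It has conditional mean one and conditional variance at most $R_t/K$. This proves unbiasedness and the second-moment bound.

The inequality $-\log v\le1-v+(1-v)^2/v$ gives $-\mathbb E\log V_t\le R_t^2/K$, and summing over $t$ bounds the gap. Finally, for data from (1), each $x_j$ is a bounded vector plus Gaussian noise. Jensen's inequality applied to the geometric weights in $R_t$ gives $\mathbb ER_t^2\le C'$. ∎

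## Appendix C. Proof of Theorem 2

We may assume $\alpha\ge0$. Choose $\delta>0$ with $\alpha(\lambda+10\delta)<I-3\delta$, and put

$$
n=\Big\lfloor\frac{\log(1/\varepsilon)}{\lambda+10\delta}\Big\rfloor .
$$

Then $L=o(n)$ and $Ke^{-n(I-3\delta)}\to0$. Let $p_z$ be the model density of $X=x_{L+1:L+n}$ given $z_0=z$.

Call a path *tame* if $|\eta_j|\le n$ for $1\le j\le L+n$. For small $\varepsilon$, tame paths stay from time 1 onward in a fixed compact, forward-invariant set.

**Step 1: the expansion rate is visible in the observations.** By the subadditive ergodic theorem, there is $m$ such that

$$
\Lambda(z)=m^{-1}\log\max(1,\|D\psi^m(z)\|)
$$

has $\mu(\Lambda)\le\lambda+\delta$. By observability and the Stone–Weierstrass theorem, $\Lambda$ is within $\delta$, on the compact set, of $P(\upsilon(z),\dots,\upsilon(\psi^kz))$ for some trigonometric polynomial $P$.

Divide each coefficient of $P$ by the Gaussian characteristic function at its frequency. This gives a bounded continuous $S$ with $\mathbb ES(v+\xi_{0:k})=P(v)$ for all $v$. Define

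$$
\mathcal S=\Big\{X:\ \frac1n\sum_jS(x_{j:j+k})\le\lambda+3\delta\Big\},
$$

where the sum is over the windows inside $X$.

Under the data law, $\mathbb P(X\in\mathcal S)\to1$. In case (a) this is the ergodic theorem, since $\mathbb ES\le\lambda+2\delta$. In case (b), split the average into blocks of a fixed large length. The mean absolute deviation of a block average from the zero-noise mean converges to its zero-noise value, which is small by ergodicity.

Now condition the model on a tame path with $\sum_{j=1}^{L+n}\Lambda(z_j)>(\lambda+7\delta)n$. Since $\varepsilon n\to0$, uniform continuity shows that the statistic defining $\mathcal S$ has conditional mean at least $\lambda+4\delta$. McDiarmid's inequality then bounds the conditional probability of $\mathcal S$ by $e^{-cn}$.

**Step 2: one particle predicts a small set.** Put $\mathcal B_z=\{X:p_z(X)\ge e^{-n(h_\Gamma+\delta)}\}$. Its volume is at most $e^{n(h_\Gamma+\delta)}$. We claim that

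$$
\sup_z\,p_z(\mathcal S\setminus\mathcal B_z)\le e^{-cn}. \tag{C1}
$$

By Step 1 and Gaussian tail bounds, outside an event of probability $e^{-cn}$, the event $X\in\mathcal S$ implies that the path is tame and that

$$
\sum_{j=1}^{L+n}\Lambda(z_j)\le(\lambda+7\delta)n,\qquad
\sum_{j=L+1}^{L+n}\log g(x_j|z_j)\ge-n(h_\Gamma+\delta/2).
$$

Fix such a path. If matrices $M_j$ are within a small fixed distance of $D\psi(z_j)$, then $\|M_{j+m-1}\cdots M_j\|\le e^{m(\Lambda(z_j)+\delta)}$. Split any consecutive product into blocks of length $m$, and average the logarithmic bound over the $m$ offsets. Since $\Lambda\ge0$, every such product has norm at most $Ce^{(\lambda+9\delta)n}$.

Take another tame path from $z$. Its difference from the fixed path obeys a linear recursion with mean-value matrices and forcing at most $2\varepsilon n$. By induction on time, the difference is at most

$$
Cn^2\varepsilon e^{(\lambda+9\delta)n}\le Cn^2e^{-\delta n}.
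$$

The observation residuals are $O(\sqrt n)$, so the log-likelihoods of the two paths differ by $o(1)$. Tame paths have probability at least $1/2$. Hence $X\in\mathcal B_z$, which proves (C1).

**Step 3: the loss in one block.** If the filter's total weight vanishes with positive probability, then $\mathcal L_T=-\infty$ and we are done. Otherwise fix $t$ and let $X=x_{t+L+1:t+L+n}$. Let $p^*$ be its true conditional density given $x_{1:t+L}$, and put $\hat p=\sum_k\bar w_t^kp_{z_t^k}$. Both densities are determined by $x_{1:t+L}$ and the seeds.

By (2) and Jensen's inequality,

$$
\mathbb E\log\frac{\hat\gamma_{t+L+n}(1)}{\hat\gamma_t(1)}
\le CL+\mathbb E\log\hat p(X)
\le CL-nh-\mathbb E\,\mathrm{KL}(p^*\|\hat p). \tag{C2}
$$

The second inequality holds because the conditional entropy of $X$ is at least $nh$.

Let $Y=-n^{-1}\log p^*(X)$ and $\mathcal E=\{Y\ge h-\delta\}$. We have $\mathbb EY\ge h$. Also $\mathbb EY^2\le C$, because $p^*$ is a Gaussian mixture whose means are bounded in each coordinate. Hence

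$$
\delta\le\mathbb E(Y-h+\delta)_+\le C\sqrt{\mathbb P(\mathcal E)},
$$

so $\mathbb P(\mathcal E)\ge c_1>0$.

For each $z$, the volume bound gives $p^*(\mathcal E\cap\mathcal B_z)\le e^{-n(I-3\delta)}$ when $\varepsilon$ is small. The set

$$
\mathcal A=(\mathcal E\cap\mathcal S)\setminus\bigcup_k\mathcal B_{z_t^k}
$$

therefore has $\mathbb E\,p^*(\mathcal A)\ge c_1/2$. On the other hand, (C1) gives $\hat p(\mathcal A)\le e^{-cn}$. By the data processing inequality,

$$
\mathbb E\,\mathrm{KL}(p^*\|\hat p)\ge cc_1n/2-\log2 .
$$

Sum (C2) over consecutive blocks. Each leftover step contributes at most a constant. Since $L=o(n)$, the stated bound follows.

**Step 4: positivity in case (a).** Suppose $I=0$. Then $\upsilon(z_0)$ and $x_0$ are conditionally independent given $x_{<0}$. This forces $\upsilon(z_0)$ to be a function of $x_{<0}$.

Let $b_t=b(\upsilon(z_t))$ for a finite-valued function $b$. Martingale convergence and Fano's inequality show that $b_{1:n}$ has conditional entropy $o(n)$ given $x_{1:n}$. Its mutual information with $x_{1:n}$ is also $o(n)$, because $I=0$. So every such process has entropy rate zero. By observability these processes generate the state $\sigma$-algebra, and $\mu$ has zero entropy. ∎

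## Appendix D. Proof of Theorem 3

**Step 1: mixing, uniformly in the noise.** Drop the emission terms from $H$. By (A4), $e^{H_{1,T}}$ is then a probability density for $\omega_{1:T}$, under which $z_{1:T}$ is the prior chain.

Take two pasts $\omega_{1:t},\bar\omega_{1:t}$ that agree in their last $k$ entries, and give them a common future. By (A5), the terms with $j>t-k/2$ differ by $O(\theta^{k/2})$ in total. The remaining terms vary by $O(\theta^{k/2})$ when the future changes. So the two conditional densities of $\omega_{t+1}$ have ratio within $\exp(\pm C\theta^{k/2})$.

Couple two continuations maximally, one entry at a time. After $k$ consecutive agreements, the next entries agree with probability at least $\exp(-C\theta^{k/2})$. With these probabilities, a run of agreements lasts forever with probability bounded below, and the length of a failed run has an exponential tail. The time of the last disagreement therefore has an exponential tail.

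By (A5), each $z_j$ is determined up to an exponentially small error by the nearby entries of $\omega$. Thus, for the chain started uniformly,

$$
|\operatorname{Cov}(\varphi(z_t),\bar\varphi(z_{t+k}))|\le C\|\varphi\|\,\|\bar\varphi\|\,e^{-ck}, \tag{D1}
$$

where $\|\cdot\|$ is the supremum plus the Lipschitz constant. This holds for all $t$ and all $\varepsilon\in[0,1]$.

The density of $z_2$ is Lipschitz uniformly in $\varepsilon$. Taking it as $\varphi$ with $t=1$ shows that the law of $z_k$ converges exponentially fast on Lipschitz test functions, uniformly in $\varepsilon$. The limit is $\mu_\varepsilon$ for $\varepsilon>0$, and we call it $\mu$ for $\varepsilon=0$. The law of each $z_k$ is continuous in $\varepsilon$, so $\mu_\varepsilon\to\mu$. By (D1), $\mu$ is mixing.

The density $f$ has norm $O(\varepsilon^{-d-1})$ in each argument. Using it for both functions in (D1) shows that

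$$
\text{from any start, the chain is within }\varepsilon^{\alpha+1}\text{ of }\mu_\varepsilon\text{ in total variation after }C_\alpha\log(1/\varepsilon)\text{ steps.} \tag{D2}
$$

**Step 2: laws of large numbers.** From now on the data are stationary. By (A7) there is a number $\tilde h_\varepsilon$ with

$$
|\mathbb E\log p(x_{1:k})+k\tilde h_\varepsilon|\le C\qquad\text{for all }k\text{ and all }\varepsilon\in[0,1]. \tag{D3}
$$

For fixed $k$ the expectation is continuous at $\varepsilon=0$, so $\tilde h_\varepsilon\to\tilde h_0$. For $\varepsilon>0$ we have $\tilde h_\varepsilon=h_\varepsilon$. Cross-entropy dominates entropy, so $\tilde h_0\ge h_0$. Also $\limsup h_\varepsilon\le h_0$, since $h_\varepsilon$ is an infimum of normalized block entropies that are continuous at zero. Hence $h_\varepsilon\to h_0=\tilde h_0$.

Every unit tangent vector is the sum of a vector in $E^u$ of norm at most 2 and a vector whose iterates up to time $k$ have norm at most 1. This follows from (A2) with zero terminal $u$-coordinate. As $\dim E^u=1$, the ratio of $J(z_{1:k})$ to $\|D\psi^{k-1}(z_1)\|$ is bounded above and below along orbits. So $J$ has growth rate $\lambda$, and $\lambda\ge\log(1/\beta)$.

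Fix $\delta>0$ and an integer $N$. Put $\tau=\lceil\log(1/\varepsilon)/\lambda\rceil$ and $n=N\tau$. Let $\mathcal T$ be the event that $|x_j|,|\eta_j|\le\log\tau$ for all $j\le n$, and that for all $1\le a\le b\le n$ each of

$$
\sum_{j=a}^b\log g(x_j|z_j)+(b-a+1)h_\Gamma,\qquad
\log p(x_{a:b})+(b-a+1)h_0,\qquad
\log J(z_{a:b})-(b-a)\lambda
$$

has absolute value at most $\delta\tau$. We claim that $\mathbb P(\mathcal T)\to1$.

By (A3) and (A7), each quantity is additive up to an error of bounded mean at each cut. At $\varepsilon=0$, the ergodic theorem therefore gives it mean absolute value $o(k)$ on a piece of length $k$. For fixed $k$, this mean is continuous at $\varepsilon=0$.

Cut all intervals at the multiples of $k$. The maximum over $(a,b)$ is at most the sum of the absolute values over all full pieces, plus all the cut errors, plus two end pieces. The two sums have mean at most $n\,o_k(1)$ in the limit $\varepsilon\to0$. The end pieces are $O(k\log^2\tau)$ with high probability. Markov's inequality, with $\varepsilon\to0$ and then $k\to\infty$, proves the claim.

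**Step 3: one state carries about $I\tau$ nats at most.** Let $p^*$ denote stationary densities. We show that, with probability tending to one,

$$
p(x_{a:b}\mid z_a)\le e^{(I+C\delta)\tau}\,p^*(x_{a:b}\mid x_{1:a-1})\qquad\text{for all }1\le a\le b\le n. \tag{D4}
$$

We first need a bound for curves. If $\sigma$ is $C^1$ with slope at most one on a unit interval of $E^u$, then

$$
\int p\big(x_{a:b}\mid z_a=(\sigma(u),u)\big)\,du\le e^{CB_a}\,p(x_{a:b}). \tag{D5}
$$

To prove it, fix the noises and a value $\bar s$ within distance one of a fixed value of $\sigma$. Match the trajectory from $(\sigma(u),u)$ with the trajectory from $(\bar s,\bar u)$ that has the same terminal $u$-coordinate. By (A2) they differ by at most $2\beta^{j-a}$. So their likelihoods differ by a factor of at most $e^{CB_a}$, and $\bar u$ stays in an interval of bounded length. By (A3), $|d\bar u/du|$ is bounded above and below. Change variables, then average over $\bar s$ and the noises. The result is an integral over a box of bounded size, which covers the torus a bounded number of times. This gives (D5).

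Now put $m=\min(b,a+\tau)$. Let $\mathcal A_{a,b}$ be the event that

$$
\sum_{j=a}^m\log g(x_j|z_j)\le-(m-a+1)h_\Gamma+\delta\tau
$$

and, if $b>m$, that $|\eta_{a+1}|\le\log\tau$ and $J(z_{a+1:m+1})\ge e^{(\lambda-\delta)\tau}$. Then $\mathcal T\subset\mathcal A_{a,b}$. Define

$$
q_{a,b}=p(x_{a:b}|z_a)\,\mathbb P(\mathcal A_{a,b}\mid z_a,x_{a:b}).
$$

The ratios $\mathbf 1_{\mathcal A_{a,b}}\,p(x_{a:b}|z_a)/q_{a,b}$ and $p(x_{a:b})/p^*(x_{a:b}|x_{1:a-1})$ have mean at most one. With probability at least $1-2n^2e^{-\delta\tau}$, all of them are at most $e^{\delta\tau}$. It remains to show that $q_{a,b}\le e^{(I+C\delta)\tau}p(x_{a:b})$ on $\mathcal T$. If $b=m$, this follows directly from the definitions.

Suppose $b>m$, and work on the lift. Condition on the stable component of $\eta_{a+1}$ and on $\eta_{a+2:m+1}$. Then $z_{a+1}^u$ has density at most $C/\varepsilon$, and $z_{m+1}$ runs along a graph of slope at most one.

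Cut the $z_{m+1}^u$-axis into unit intervals, with preimages $D_i$ on the $z_{a+1}^u$-axis. By (A2) and (A3), $J(z_{a+1:m+1})$ varies by a bounded factor on each $D_i$. So the density of $z_{m+1}^u$ on the $i$-th interval is at most $C|D_i|/\varepsilon$.

If $D_i$ meets $\mathcal A_{a,b}$, then $|D_i|\le C\varepsilon e^{\delta\tau}$, and $D_i$ meets a fixed interval of length $C\varepsilon\log\tau$. These $D_i$ have total length at most $C\varepsilon e^{\delta\tau}$. Apply (D5) from time $m+1$ on each of them. Since $B_j=O(\log\tau)$ on $\mathcal T$, we obtain

$$
q_{a,b}\le e^{-\tau h_\Gamma+C\delta\tau}\,p(x_{m+1:b}).
$$

By (A7) and the definition of $\mathcal T$, we also have $p(x_{a:b})\ge e^{-\tau h_0-C\delta\tau}p(x_{m+1:b})$. This proves (D4).

**Step 4: one stretch of filtering.** Choose $\delta$ with $(I+C\delta)/\lambda<\alpha$, and put $M=e^{(I+C\delta)\tau}$. Then $nM/K\to0$.

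Run the bootstrap filter with multinomial resampling for $n$ steps, starting from $K$ independent draws of $\mu_\varepsilon$. Let $\hat Z$ be its estimate of $p^*(x_{1:n})$. Let $\mathcal D$ be the set of paths satisfying (D4), and let $\hat Z_{\mathcal D}\le\hat Z$ be the weight carried by ancestral paths in $\mathcal D$.

We use the following identity (Andrieu, Doucet and Holenstein 2010). For any nonnegative function $\Phi$,

$$
\mathbb E[\hat Z_{\mathcal D}\,\Phi(\hat Z)\mid x]=\int_{\mathcal D}p^*(z_{1:n},x_{1:n})\,\mathbb E_z\Phi(\hat Z)\,dz_{1:n}.
$$

Under $\mathbb E_z$, one particle follows $z_{1:n}$ and the other $K-1$ are generated as usual. In that system, the conditional mean of $\hat\gamma_t(\varphi)$ for $\varphi\ge0$ is at most

$$
\hat\gamma_{t-1}(Q_t\varphi)+K^{-1}\hat\gamma_{t-1}(1)\,g(x_t|z_t)\,\varphi(z_t).
$$

Put $\rho_t=\mathbb E_z\hat\gamma_t(1)/p^*(x_{1:t})$ and $\rho_0=1$. Unrolling the recursion and using (D4) gives $\rho_t\le1+(M/K)\sum_{a<t}\rho_a$. So on $\mathcal D$,

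$$
\rho_n\le(1+M/K)^n=1+o(1).
$$

Averaged over the data, $\hat Z_{\mathcal D}/p^*(x_{1:n})$ thus has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to one in probability. Hence $(\log p^*(x_{1:n})-\log\hat Z)_+/n\to0$ in probability.

This variable is bounded in $L^2$, because $\hat Z\ge\prod_j\min_zg(x_j|z)$. By (D3), $\mathbb E\log p^*(x_{1:n})\ge\mathbb E\log p(x_{1:n})\ge-nh_\varepsilon-C$. Therefore

$$
\mathbb E\log\hat Z\ge-nh_\varepsilon-o(n). \tag{D6}
$$

**Step 5: arbitrary horizons.** Alternate pauses of $\lceil C_\alpha\log(1/\varepsilon)\rceil$ steps with active stretches of $n$ steps. At every step, propose from $f$ and multiply the weight by $g$. After a pause step, do not resample. After an active step, resample with probabilities $\pi^i\propto g(x_t|z_t^i)$, and divide the inherited weight by $K\pi^i$.

This filter satisfies (2) with $L=0$, and

$$
\hat\gamma_T(1)\ge\prod_{t\text{ active}}\Big[\frac1K\sum_kg(x_t|z_t^k)\Big]\prod_{t\text{ paused}}\min_zg(x_t|z).
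$$

Given the data, (D2) shows that each active stretch starts within total variation $K\varepsilon^{\alpha+1}=o(1)$ of $K$ independent draws from $\mu_\varepsilon$. By the same $L^2$ bound, (D6) holds uniformly over the stretches. Each paused step contributes at least $-C$ in expectation. Hence

$$
\liminf_{T\to\infty}\frac{\mathcal L_T}T\ge-h_\varepsilon-\frac CN-o(1),
$$

with $C$ independent of $N$. Letting $N\to\infty$ slowly enough as $\varepsilon\to0$ completes the proof. ∎
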